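\documentclass[11pt]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{On the Number of Almost Envy-Free Allocations with Few Items per Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For two agents, the minimum number of allocations satisfying \emph{envy-freeness up to one item (EF1)} is known exactly, and it grows exponentially with the number of items.
We study this minimum for a large number $n$ of agents with monotonic valuations, when the number of items $m$ is proportional to $n$.
For any fixed $\varepsilon>0$ and $(1+\varepsilon)n\le m\le 3n/2$, we show that it equals $n^{m-n/2}$ up to a factor of $2^{O(n)}$.
This formula fails for every fixed ratio $m/n>3/2$, although at least $n^{m-n-o(n)}$ EF1 allocations still exist for such ratios.
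We also find that adding items can greatly reduce the guaranteed number of EF1 allocations: it is $n!$ when $m=n$, while its minimum over all $m\ge n$ is $(n!)^{1/2+o(1)}$.
Our upper bounds use only additive valuations, and our main lower bound combines a rationing equilibrium with the van der Waerden bound on permanents.
\end{abstract}

\section{Introduction}

Many allocation problems involve a large number of participants, each of whom receives very little.
A department may have only slightly more offices than staff members, and a school may offer each pupil one or two elective courses.
A common fairness requirement for such indivisible items is \emph{envy-freeness up to one item (EF1)}: an agent may prefer the bundle of another agent to her own, but not once a suitable item has been taken out of that bundle \citep{Budish11}.
This requirement can be met for any number of agents with monotonic valuations \citep{LiptonMaMo04}.
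Since a planner usually has further objectives, it also matters how much choice the requirement leaves.
The number of fair allocations has been studied both for EF1 and for the stronger notion of \emph{envy-freeness up to any item (EFX)}:
\begin{itemize}
\item For two agents and $m$ items, \citet{Suksompong20} proved that the minimum number of EF1 allocations is $\binom{m}{m/2}$ if $m$ is even and $2\binom{m-1}{(m-1)/2}$ if $m$ is odd, whereas the minimum number of EFX allocations is two.
His EF1 bound never decreases with $m$, and it is attained by identical valuations in which every item is worth $0$ or $1$.
\item \citet{NeohTe25} counted EFX allocations when $m$ is close to the number of agents $n$.
They showed that the minimum falls from $n!$ for $m=n$ to $n$ for $m=n+1$.
For $n\ge3$ and $m\ge n+5$, there are monotonic valuations with no EFX allocation at all \citep{AkramiMaMa26}.
\item For additive valuations satisfying a graph coloring condition, \citet{JohnstonKa24} gave a lower bound on the number of partitions that are EF1 under every assignment of the bundles to the agents.
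\end{itemize}

In this note, we ask how far the abundance of EF1 allocations found by \citet{Suksompong20} extends to many agents with few items each.
The two-agent case suggests looking at the instance in which all items are worth the same to everybody.
For $m=O(n)$, a $2^{-O(n)}$ fraction of the $n^m$ allocations is EF1 in that instance.
We show that the worst case is very different.
For monotonic valuations, fixed $\varepsilon>0$, and $(1+\varepsilon)n\le m\le 3n/2$, the smallest possible fraction is $n^{-n/2}$ up to a factor of $2^{O(n)}$ (Theorem~\ref{thm:main}).
Hence the guaranteed number of EF1 allocations, like that of EFX allocations, drops after $m$ passes $n$.
For EF1, however, it drops only to about its square root: the minimum over all $m\ge n$ is $(n!)^{1/2+o(1)}$ (Theorem~\ref{thm:minimum}).

The ratio $3/2$ is the exact point at which the fraction $n^{-n/2}$ ceases to be guaranteed.
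For $m=\lfloor\alpha n\rfloor$ with any fixed $\alpha>3/2$, we construct instances with a smaller fraction, and we prove that the fraction is always at least $n^{-n-o(n)}$ (Theorem~\ref{thm:beyond}).
These two bounds do not match, but the coefficients of $n$ in their exponents differ by less than $1/\alpha$.
If we count only the allocations that give every agent one or two items, we obtain the exact coefficient for all $1<\alpha\le2$ (Theorem~\ref{thm:balanced}).

\section{The Bounds}

There are $n\ge2$ agents and a set $M$ of $m\ge n$ items.
Agent $i$ has a valuation $u_i:2^M\to\mathbb{R}_{\ge0}$ with $u_i(\emptyset)=0$.
Valuations are \emph{monotonic}, meaning that $u_i(S)\le u_i(T)$ whenever $S\subseteq T$.
A valuation is \emph{additive} if the value of every set is the sum of the values of its items.
An \emph{allocation} is an ordered partition $(M_1,\dots,M_n)$ of $M$ into possibly empty \emph{bundles}.
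It is said to be
\begin{itemize}
\item \emph{EF1 for agent $i$}, if every nonempty bundle $M_j$ contains an item $g$ such that $u_i(M_i)\ge u_i(M_j\setminus\{g\})$;
\item \emph{EF1}, if it is EF1 for every agent;
\item \emph{balanced}, if the sizes of any two bundles differ by at most one.
\end{itemize}
By monotonicity, if an allocation is EF1 for agent $i$ and $S$ is a nonempty subset of one of its bundles, possibly her own, then
\begin{equation}
\label{eq:subset}
u_i(M_i)\ge\min_{g\in S}u_i(S\setminus\{g\}).
\end{equation}

Let $f(n,m)$ be the minimum number of EF1 allocations over all profiles of monotonic valuations.
Every upper bound below is obtained with additive valuations, so our theorems also hold for the minimum over additive profiles.
Logarithms are natural.

We begin with two observations.
First, $f(n,n)=n!$: every allocation with one item per agent is EF1, and no other allocation is EF1 when the valuations are additive and positive.
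Second, if we add an item that never affects any value, then an allocation is EF1 exactly when its restriction to the original items is.
Therefore
\begin{equation}
\label{eq:dummy}
f(n,m+1)\le n\cdot f(n,m).
\end{equation}

\begin{theorem}
\label{thm:main}
For $n<m\le 3n/2$, we have
\[
2^{-7n}\cdot\frac{n^m}{n^{n/2}}\;\le\; f(n,m)\;\le\; 3^n\cdot\frac{n^m}{(m-n)^{n/2}}.
\]
In particular, if also $m\ge(1+\varepsilon)n$ for a fixed $\varepsilon>0$, then $f(n,m)$ equals $n^{m-n/2}$ up to a factor of $2^{O(n)}$.
\end{theorem}

To prove the lower bound, we will match the agents to items and then add the unmatched items to different bundles.
An agent is satisfied provided that she does not prefer \emph{both} items of some pair to the item she was matched with.
The further down their rankings the agents are allowed to go, the more matchings there are, but the fewer pairs can be formed.
We control this trade-off with two tools.
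The first is the van der Waerden bound.
Applying it to a well-spread fractional matching is a familiar way to count perfect matchings; see \citet{CucklerKa09} for related bounds.

\begin{lemma}[\citet{Egorychev81,Falikman81}]
\label{lem:permanent}
The permanent of a doubly stochastic $k\times k$ matrix is at least $k!/k^k$, and hence at least $e^{-k}$.
\end{lemma}

The second tool is an equilibrium in which items are rationed by quantity, in the spirit of \citet{Dreze75}.
Write $m=n+r$, and assume that $1\le r\le n$, so that $2r\le m$.
For each agent $i$, fix a strict ranking $\succ_i$ of the items in non-increasing order of $u_i(\{g\})$.
Suppose that every item $g$ has a \emph{ration} $y_g\ge1/n$.
Each agent goes down her ranking and takes the ration of every item, stopping as soon as she has collected a total amount of $1$.
Thus agent $i$ takes the amount
\[
x_{ig}=\min\Bigl\{y_g,\;\max\Bigl\{0,\;1-\sum_{h\succ_i g}y_h\Bigr\}\Bigr\}
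\]
of item $g$.
The rations add up to at least $1$, so $\sum_g x_{ig}=1$.
The \emph{demand} for $g$ is $D_g=\sum_i x_{ig}$.

\begin{lemma}
\label{lem:rations}
There are rations $y_g\ge1/n$ with the following property.
Let $\eta$ be the $(2r)$th largest ration, and let $\kappa=4/(r\eta)$.
Then every item $g$ satisfies $y_g\le\kappa$ and $D_g\le1$, and at least one of these two inequalities is an equality.
\end{lemma}

\begin{proof}
On the box $K=[1/n,\,4n/r]^M$, the quantities $\eta$, $\kappa$, and $D_g$ are continuous functions of $y$, and $1/n\le\kappa\le4n/r$.
Hence
\[
F_g(y)=\max\bigl\{1/n,\;\min\{\kappa(y),\;y_g+1-D_g(y)\}\bigr\}
\]
defines a continuous map $F:K\to K$.
By Brouwer's theorem, it has a fixed point $y$.
Clearly $y_g\le\kappa$.
If $D_g>1$, then $F_g(y)=y_g$ forces $y_g=1/n$, which gives the contradiction $D_g\le ny_g=1$.
If $D_g<1$, then $F_g(y)=y_g$ forces $y_g=\kappa$.
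\end{proof}

These two lemmas yield many balanced EF1 allocations.

\begin{lemma}
\label{lem:count}
Let $m=n+r$ with $1\le r\le n$, and let $t=\min\{n/2,\,n-r\}$.
For arbitrary monotonic valuations, the number of balanced EF1 allocations is at least
\[
e^{-m}\left(\frac r4\right)^{t}\frac{r!}{8^r}.
\]
\end{lemma}

\begin{proof}
Take the rations from Lemma~\ref{lem:rations}, and note that $\eta\le\kappa$ and $\eta\kappa=4/r$.
Call an injective map $\mu$ from the agents to the items an \emph{admissible matching} if $x_{i\mu(i)}>0$ for all $i$ and each of the $r$ unmatched items has ration $\kappa$.
For such a matching, let $L$ be the set of unmatched items, and let $P$ consist of $r$ matched items with the largest rations.
The items in $L$ have the largest possible ration, so $L\cup P$ carries the $2r$ largest rations.
It follows that the items in $P$ have rations in $[\eta,\kappa]$, and the other $n-r$ matched items have rations at most $\eta$.

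We first count the admissible matchings.
Since $x_{ig}\le\min\{1,y_g\}$, each of them satisfies
\begin{equation}
\label{eq:product}
\prod_i x_{i\mu(i)}\le\min\{1,\kappa\}^r\,\eta^{n-r}\le(\eta\kappa)^t=(4/r)^t.
\end{equation}
The second inequality follows from $\eta\le\kappa$ when $r\le n/2$, and from $\min\{1,\kappa\}^r\le\kappa^{n-r}$ when $r>n/2$.
Extend the matrix $(x_{ig})$ by $r$ rows, each with entry $(1-D_g)/r$ in column $g$.
Since $\sum_g(1-D_g)=r$, the result is a doubly stochastic $m\times m$ matrix.
The new rows are positive only in columns with $y_g=\kappa$, so every nonzero term of the permanent restricts to an admissible matching on the first $n$ rows.
One matching accounts for at most $r!$ terms, and by \eqref{eq:product} each term is at most $r^{-r}(4/r)^t$.
As $r!\le r^r$, Lemma~\ref{lem:permanent} shows that there are at least $e^{-m}(r/4)^t$ admissible matchings.

Next, we fix an admissible matching $\mu$ and count ways of pairing $L$ with $P$.
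Let
\[
U_i=\Bigl\{g\in M \;\Big|\; y_g+\sum_{h\succ_i g}y_h<1\Bigr\}.
\]
Because $x_{i\mu(i)}>0$, the set $U_i$ contains every item that agent $i$ ranks above $\mu(i)$.
The rations in $U_i$ add up to less than $1$, so $|U_i\cap L|\le1/\kappa$ and $|U_i\cap P|\le1/\eta$.
Moreover, $x_{ig}=y_g$ for all $g\in U_i$.
Since $D_g\le1$, an item $g$ therefore belongs to $U_i$ for at most $1/y_g$ agents $i$.

Say that $g\in L$ and $h\in P$ \emph{conflict} if some $U_i$ contains both of them.
An item of $L$ lies in at most $1/\kappa$ sets $U_i$, each of which has at most $1/\eta$ items of $P$.
An item of $P$ lies in at most $1/\eta$ sets $U_i$, each of which has at most $1/\kappa$ items of $L$.
In both cases, the item has at most $1/(\eta\kappa)=r/4$ conflicts.
Hence the bipartite graph of non-conflicting pairs has $r$ vertices on each side and minimum degree at least $3r/4$.
By Hall's theorem, minimum degree $r/2$ suffices for a perfect matching, so we can successively remove $k=\lfloor r/4\rfloor+1$ perfect matchings from this graph.
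Their union is $k$-regular.
Applying Lemma~\ref{lem:permanent} to its biadjacency matrix divided by $k$, we find at least $k^r\,r!/r^r\ge r!/4^r$ ways to pair $L$ with $P$ without conflicts.

Given such a pairing, let agent $i$ receive $\mu(i)$, together with its partner in $L$ if $\mu(i)\in P$.
This allocation is balanced, and we claim that it is EF1.
Only the two-item bundles of other agents need to be checked.
Such a bundle is not contained in $U_i$, so it has an item $h$ that agent $i$ ranks below $\mu(i)$.
Removing its other item leaves the value $u_i(\{h\})\le u_i(\{\mu(i)\})\le u_i(M_i)$, as claimed.

Finally, the matching and the pairing can be recovered from the allocation once we know which item of each two-item bundle was matched.
Each allocation thus arises at most $2^r$ times, and the lemma follows.
\end{proof}

We are now ready to prove Theorem~\ref{thm:main}.
For the upper bound, we estimate the expected number of fair allocations in a random instance, as \citet{ManurangsiSu20} did for envy-freeness.
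The \emph{lexicographic valuation} of a ranking is the additive valuation in which the $j$th item of the ranking is worth $2^{-j}$.
Under this valuation, an item is worth more than all lower-ranked items together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the lower bound, apply Lemma~\ref{lem:count} with $r=\lfloor n/2\rfloor\ge n/3$.
Using $r!\ge(r/e)^r$ and $288e^4<2^{14}$, we get
\[
f(n,n+r)\ge e^{-3n/2}\Bigl(\frac n{12}\Bigr)^{n/2}\Bigl(\frac n{24e}\Bigr)^{r}
\ge(288e^4)^{-n/2}\,n^{n/2+r}\ge2^{-7n}\,n^{n/2+r}.
\]
For $m\le n+r$, repeated use of \eqref{eq:dummy} then gives $f(n,m)\ge2^{-7n}n^{m-n/2}$.

For the upper bound, draw independent uniform numbers $\xi_{ig}\in[0,1]$.
Agent $i$ ranks the items in increasing order of $\xi_{ig}$ and has the lexicographic valuation of this ranking.
Fix an allocation, and let $k=\lceil(m-n)/2\rceil$.
Since $\sum_j\lfloor|M_j|/2\rfloor\ge(m-n)/2$, we can select $k$ disjoint pairs of items, each contained in a bundle.

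Suppose that the allocation is EF1 for agent $i$.
By \eqref{eq:subset}, she values $M_i$ at least as much as the worse item of each selected pair.
Hence $M_i$ contains an item $g$, namely its best item, such that no selected pair lies entirely above $g$.
A fixed item $g$ is outside at least $k-1$ of the pairs.
Conditioning on $\xi_{ig}=z$, we see that it has this property with probability at most
\[
\int_0^1(1-z^2)^{k-1}\,dz=\prod_{j=1}^{k-1}\frac{2j}{2j+1}\le\prod_{j=1}^{k-1}\sqrt{\frac j{j+1}}=\frac1{\sqrt k}.
\]
The allocation is therefore EF1 for agent $i$ with probability at most $|M_i|/\sqrt k$.
These events are independent across agents.
By the AM--GM inequality, the allocation is EF1 with probability at most
\[
(m/n)^n\,k^{-n/2}\le3^n(m-n)^{-n/2}.
\]
Summing over the $n^m$ allocations bounds the expected number of EF1 allocations, and some instance does not exceed the expectation.
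\end{proof}

Theorem~\ref{thm:main} shows that, for large $n$, the function $f(n,m)$ is not monotonic in $m$.
For example, $f(n,\lfloor 5n/4\rfloor)=n^{3n/4+o(n)}$, which is far below $f(n,n)=n!$.
We next determine how deep the drop can be.

\begin{theorem}
\label{thm:minimum}
For $n$ agents with arbitrary monotonic valuations and any $m\ge n$, the number of EF1 allocations is at least $2^{-7n}n^{n/2}$.
On the other hand, $f(n,m)\le2^{O(n)}(n\log n)^{n/2}$ for $m=n+\lceil n/\log n\rceil$.
Consequently,
\[
\min_{m\ge n}f(n,m)=(n!)^{1/2+o(1)}.
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:main}, since $n^{\lceil n/\log n\rceil}\le ne^n$.
For $m\le3n/2$, the lower bound follows from Theorem~\ref{thm:main} and from $f(n,n)=n!\ge n^{n/2}$.

Assume that $m>3n/2$.
Let each agent in turn pick a most valuable remaining item.
Fix $k=\lceil n/2\rceil$ of the unpicked items and give them to $k$ distinct agents, which can be done in $n!/(n-k)!\ge(n/2)^{n/2}$ ways.
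Every resulting partial allocation is EF1, because no agent prefers an unpicked item to the one she picked.
Now run the algorithm of \citet{LiptonMaMo04}, which repeatedly exchanges bundles along envy cycles and then gives an unallocated item to an unenvied agent.
Both steps preserve EF1, and neither splits or merges bundles.
The final allocation therefore reveals which picked item each of the $k$ items was put with, so the EF1 allocations that we obtain are all distinct.
\end{proof}

We now turn to larger ratios $m/n$.
The next theorem shows in particular that the constant $3/2$ in Theorem~\ref{thm:main} is best possible, since the maximum in its upper bound exceeds $1/2$ for every $\alpha>3/2$.

\begin{theorem}
\label{thm:beyond}
Fix $\alpha>3/2$, and let $s=\lfloor\alpha\rfloor$ and $m=\lfloor\alpha n\rfloor$.
As $n\to\infty$,
\[
\max\{1,\,\alpha-1\}-o(1)\;\le\;\frac{\log f(n,m)}{n\log n}\;\le\;\alpha-\max\Bigl\{\frac s{s+1},\,\frac{\alpha}{s+2}\Bigr\}+o(1).
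\]
\end{theorem}

For the lower bound, we will double count orderings of the items, in the manner of \citet{Lubell66}.
The following result provides an EF1 allocation for each ordering.
The main work is to show that, for at least half of the orderings, few items lie in large bundles.

\begin{lemma}[\citet{Igarashi23}]
\label{lem:path}
For any number of agents with monotonic valuations and any ordering of the items, there is an allocation in which every bundle is an interval, and any envy towards a bundle disappears upon removing one of its end items.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:beyond}]
Throughout the proof, $n$ is large and implied constants may depend on $\alpha$.

We start with the upper bound.
We will show that every integer $\tau$ with $2\le\tau<2\alpha$ satisfies
\begin{equation}
\label{eq:tau}
\frac{\log f(n,m)}{n\log n}\le\alpha-\frac{\min\{\alpha,\tau\}}{\tau+1}+o(1).
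\end{equation}
The bound in the theorem follows by taking $\tau=s+1$ and, if $s\ge2$, also $\tau=s$.
When $s=1$, the first choice suffices because $\alpha/3>1/2$.

Let $d=\lceil n/\log n\rceil$ and $b=\max\{0,\,\tau n+d-m\}$.
Since $\tau<2\alpha$, we have $b\le m$.
Declare $b$ items to be \emph{special}, put $c_g=1$ if $g$ is special and $c_g=0$ otherwise, and write $c(S)=\sum_{g\in S}c_g$.
The valuations are additive, and agent $i$ values item $g$ at $c_g+X_{ig}$.
Here the $X_{ig}$ are independent nonnegative integer random variables with
\[
\Pr[X_{ig}\ge j]=p^j\quad(j=0,1,2,\dots),\qquad\text{where } p=\Bigl(\frac{\log^3n}{n}\Bigr)^{1/(\tau+1)}.
\]

Fix an allocation, and define the \emph{weight} of a set $S$ to be $|S|+c(S)$.
From each bundle, repeatedly extract an inclusion-minimal subset of weight at least $\tau+1$, until the remaining weight is at most $\tau$.
Every extracted set has weight $\tau+1$ or $\tau+2$.
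Since $M$ has weight $m+b\ge\tau n+d$, we obtain at least $d/(\tau+2)$ disjoint sets.
Say that such a set $S$ \emph{threatens} agent $i$ if $u_i(S\setminus\{g\})\ge\tau$ for all $g\in S$.

We claim that each extracted set $S$ threatens agent $i$ with probability at least $p^{\tau+1}$.
It suffices to find integers $z_g\ge c_g$ for $g\in S$ such that
\[
\sum_{g\in S}(z_g-c_g)\le\tau+1\qquad\text{and}\qquad\sum_{g\in S}z_g-\max_{g\in S}z_g\ge\tau,
\]
because $S$ then threatens $i$ whenever $X_{ig}\ge z_g-c_g$ for all $g\in S$.
Start with $z_g=1+c_g$.
This works if $c(S)=0$, in which case $|S|=\tau+1$ by minimality.
It also works if $c(S)\ge1$ and $S$ has weight $\tau+2$.
In the remaining case, $c(S)\ge1$ and $|S|+c(S)=\tau+1$.
If $S$ has a non-special item, we raise its number $z_g$ from $1$ to $2$.
Otherwise $2|S|=\tau+1\ge3$, so $c(S)=|S|\ge2$, and we raise two of the numbers $z_g$ from $2$ to $3$.
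Both inequalities hold in each case, which proves the claim.

The extracted sets are disjoint, so the probability that none of them threatens agent $i$ is at most
\[
\exp\Bigl(-\frac{p^{\tau+1}d}{\tau+2}\Bigr)\le\exp\Bigl(-\frac{\log^2n}{\tau+2}\Bigr)\le p^\tau.
\]
If one of them does and the allocation is EF1 for her, then $u_i(M_i)\ge\tau$ by \eqref{eq:subset}.
This means that $\sum_{g\in M_i}X_{ig}\ge\tau_i$, where $\tau_i=\tau-c(M_i)$.
For $\tau_i\ge1$, a union bound over the ways of distributing $\tau_i$ units among the items of $M_i$ shows that this has probability at most $|M_i|^{\tau_i}p^{\tau_i}$.
For $\tau_i\le0$, we have $p^{\tau_i}\ge1$.
In either case, the allocation is EF1 for agent $i$ with probability at most
\[
p^\tau+(1+|M_i|)^\tau p^{\tau_i}\le2e^{\tau|M_i|}p^{\tau_i}.
\]
By independence across agents, the expected number of EF1 allocations is at most $n^m\,2^ne^{\tau m}p^{\tau n-b}$.
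As $\tau n-b=\min\{\tau n,\,m-d\}$, this proves \eqref{eq:tau}.

Next, we establish the lower bound.
If $\alpha\le2$, then Lemma~\ref{lem:count} gives $f(n,m)\ge2^{-O(n)}n^n$.
It remains to show that $f(n,m)\ge n^{m-n-o(n)}$ when $\alpha>2$.

We may assume that no agent has the same value for two different sets.
Indeed, number the items $1,\dots,m$ and add $\delta\sum_{g\in S}2^g$ to each $u_i(S)$, where $\delta>0$ is small enough to preserve all strict inequalities.
This keeps the valuations monotonic and creates no new EF1 allocations.
Nonempty sets now have positive value, so no EF1 allocation has an empty bundle.

Let $\ell=\lceil\log n\rceil$.
For every ordering of the items, fix an allocation $(M_1,\dots,M_n)$ as in Lemma~\ref{lem:path}.
Call an interval \emph{interior} if it lies in a bundle and contains neither end item of that bundle.
Then $u_i(M_i)\ge u_i(B)$ for every agent $i$ and every interior interval $B$.
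Cut the ordering from the left into $N=\lfloor m/\ell\rfloor$ \emph{blocks} of $\ell$ consecutive items, leaving a tail of fewer than $\ell$ items.
Let each of the agents $1,\dots,n$ in turn \emph{vote} for her favorite block among those that have fewer than $\ell^2$ votes so far; this is possible because $N\ell^2\ge n$.
Call a block \emph{full} if it ends up with $\ell^2$ votes.
The full blocks contain at most $n/\ell$ items in total.

We claim that interior blocks receive $O(n/\ell)$ votes in total.
Suppose that agent $i$ votes for an interior block $B$.
If $M_i$ is not contained in a block, then it contains the last item of a block or lies in the tail, and there are at most $N+\ell$ such agents.
Otherwise $M_i\subseteq B'$ for a block $B'$.
We have $B'\ne B$, since an interior interval contains no bundle.
As $u_i(B')\ge u_i(M_i)\ge u_i(B)$ and there are no ties, agent $i$ strictly prefers $B'$ to $B$, so $B'$ is full.
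There are at most $n/\ell$ such agents, and the claim follows.

Now cut the ordering from the left into \emph{runs} of $\ell^2$ consecutive blocks, leaving a final stretch of fewer than $\ell^3$ items, and let the ordering be uniformly random.
The votes depend only on which sets are blocks, and not on the order in which the blocks appear.
Conditioned on the collection of blocks, a given run is a uniform sample of $\ell^2$ of them without replacement.
The number of votes in the run therefore has mean $w=\ell^2n/N\ge\ell^3/\alpha$.
Its variance is at most that for sampling with replacement, which is at most $\ell^2w$ because no block has more than $\ell^2$ votes.
Call the run \emph{light} if it has fewer than $w/2$ votes.
By Chebyshev's inequality, this happens with probability at most $4\ell^2/w\le4\alpha/\ell$.
By Markov's inequality, the light runs contain at most $8\alpha m/\ell$ items for at least half of the orderings.

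Consider one of these orderings.
A run that is not light has at least $1/(2\alpha)$ votes per item.
By the claim, the interior runs that are not light thus contain $O(n/\ell)$ items, and hence so do all interior runs together.
In any bundle, at most $2\ell^3$ items lie outside interior runs, since each such item shares its run, or the final stretch, with an end item of the bundle.
It follows that the bundles of size at least $4\ell^3$ contain $O(n/\ell)$ items in total, and so
\[
\prod_i|M_i|!\le\prod_i|M_i|^{|M_i|}\le(4\ell^3)^m\,m^{O(n/\ell)}=(\log n)^{O(n)}.
\]
The bundles of this allocation are intervals in exactly $n!\prod_i|M_i|!$ orderings.
Our orderings, of which there are at least $m!/2$, therefore give rise to at least
\[
\frac{m!}{2\,n!\,(\log n)^{O(n)}}=n^{m-n-o(n)}
\]
distinct EF1 allocations.
\end{proof}

We do not know the exact exponent for any $\alpha>3/2$.
For instance, Theorem~\ref{thm:beyond} only places $f(n,2n)$ between $n^{n-o(n)}$ and $n^{4n/3+o(n)}$.
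We conclude by showing that the exponent in Lemma~\ref{lem:count} is optimal for every fixed ratio $1<\alpha\le2$.
A better exponent in the lower bound for $3/2<\alpha\le2$ would thus have to come from unbalanced allocations.

\begin{theorem}
\label{thm:balanced}
Fix $1<\alpha\le2$, and let $m=\lfloor\alpha n\rfloor$.
The minimum number of balanced EF1 allocations over all profiles of monotonic valuations is $n^{\min\{m-n/2,\;n\}+o(n)}$.
\end{theorem}

\begin{proof}
The lower bound follows from Lemma~\ref{lem:count}, and the upper bound for $\alpha\le3/2$ from Theorem~\ref{thm:main}.
Assume that $\alpha>3/2$, and let $d=\lceil n/\log n\rceil$ and $b=2n-m+d$, so that $b<n$ for large $n$.
Every agent ranks the same $b$ special items first, followed by the other items in an independent uniformly random order, and has the lexicographic valuation of her ranking.

Fix a balanced allocation.
If some bundle contains two special items, then the allocation is not EF1 for an agent who has none.
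Otherwise, since only $2n-m$ bundles are singletons, we can select $d$ non-special items that each share a bundle with a special item.
For the allocation to be EF1, each of the $n-b$ agents without a special item must own an item that she ranks above all $d$ selected items.
She owns at most two items, so this has probability at most $2/d$.
The expected number of balanced EF1 allocations is therefore at most
\[
n^m(2/d)^{n-b}=n^m(2/d)^{m-n-d}\le n^{n+d}(2\log n)^n=n^{n+o(n)}.\qedhere
\]
\end{proof}

\begin{thebibliography}{}

\bibitem[Akrami et~al.(2026)]{AkramiMaMa26}
Hannaneh Akrami, Simon Mackenzie, Alexander Mayorov, Kurt Mehlhorn, Shreyas Srinivas, Mashbat Suzuki, and Christoph Weidenbach.
\newblock {EFX} need not exist.
\newblock {\em CoRR}, abs/2604.18216, 2026.

\bibitem[Budish(2011)]{Budish11}
Eric Budish.
\newblock The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes.
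\newblock {\em Journal of Political Economy}, 119(6):1061--1103, 2011.

\bibitem[Cuckler and Kahn(2009)]{CucklerKa09}
Bill Cuckler and Jeff Kahn.
\newblock Entropy bounds for perfect matchings and {H}amiltonian cycles.
\newblock {\em Combinatorica}, 29(3):327--335, 2009.

\bibitem[Dr\`{e}ze(1975)]{Dreze75}
Jacques~H. Dr\`{e}ze.
\newblock Existence of an exchange equilibrium under price rigidities.
\newblock {\em International Economic Review}, 16(2):301--320, 1975.

\bibitem[Egorychev(1981)]{Egorychev81}
G.~P. Egorychev.
\newblock The solution of van der {W}aerden's problem for permanents.
\newblock {\em Advances in Mathematics}, 42(3):299--305, 1981.

\bibitem[Falikman(1981)]{Falikman81}
D.~I. Falikman.
\newblock Proof of the van der {W}aerden conjecture regarding the permanent of a doubly stochastic matrix.
\newblock {\em Mathematical Notes}, 29(6):475--479, 1981.

\bibitem[Igarashi(2023)]{Igarashi23}
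Ayumi Igarashi.
\newblock How to cut a discrete cake fairly.
\newblock In {\em Proceedings of the 37th AAAI Conference on Artificial Intelligence (AAAI)}, 2023.

\bibitem[Johnston and Kazachkov(2024)]{JohnstonKa24}
Connor Johnston and Aleksandr~M. Kazachkov.
\newblock Symmetrically fair allocations of indivisible goods.
\newblock {\em CoRR}, abs/2406.13824, 2024.

\bibitem[Lipton et~al.(2004)]{LiptonMaMo04}
Richard~J. Lipton, Evangelos Markakis, Elchanan Mossel, and Amin Saberi.
\newblock On approximately fair allocations of indivisible goods.
\newblock In {\em Proceedings of the 5th ACM Conference on Electronic Commerce (EC)}, pages 125--131, 2004.

\bibitem[Lubell(1966)]{Lubell66}
David Lubell.
\newblock A short proof of {S}perner's lemma.
\newblock {\em Journal of Combinatorial Theory}, 1(2):299, 1966.

\bibitem[Manurangsi and Suksompong(2020)]{ManurangsiSu20}
Pasin Manurangsi and Warut Suksompong.
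\newblock When do envy-free allocations exist?
\newblock {\em SIAM Journal on Discrete Mathematics}, 34(3):1505--1521, 2020.

\bibitem[Neoh and Teh(2025)]{NeohTe25}
Tzeh~Yuan Neoh and Nicholas Teh.
\newblock Understanding {EFX} allocations: Counting and variants.
\newblock In {\em Proceedings of the 39th AAAI Conference on Artificial Intelligence (AAAI)}, 2025.

\bibitem[Suksompong(2020)]{Suksompong20}
Warut Suksompong.
\newblock On the number of almost envy-free allocations.
\newblock {\em Discrete Applied Mathematics}, 284:606--610, 2020.

\end{thebibliography}

\end{document}
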